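# Local minimization of box constrained quadratic programs with a diagonal plus rank five Hessian is PLS-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization over a box of a separable quadratic function, not necessarily convex, plus $r$ weighted squares of affine functions. The data are rational and written in binary. For $r=1$ a local minimizer is known to be computable in nearly linear time. We prove that for every fixed $r\ge5$ this task is PLS-complete, that is, as hard as any polynomial local search problem. Hardness holds even if one only asks for a point near one that is locally optimal with respect to each pair of variables. Completeness extends to separable quadratic knapsack problems with any fixed number $r\ge5$ of equality constraints. The cases $r=2,3,4$ are not settled.

**Keywords** Quadratic programming, box constraints, low rank structures, local minimizers, PLS.

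**AMS Math. Subj. Class.** 90C20, 90C26, 68Q17.

## 1 Introduction

In [2, 6] box constrained problems have been solved whose objective functions are special cases of

$$\frac12x^TDx+c^Tx+\frac12\sum_{j=1}^r k_j\left(h_j^Tx+h_{0j}\right)^2,$$

where $D$ is an $n\times n$ diagonal matrix. Cambini and Sodini [2] find a global minimizer in $O(n^2)$ operations when $r=1$ and $D$ is positive definite, whatever the sign of $k_1$. A polynomial algorithm for $D=0$ and fixed $r$ is given in [6].

If $D$ may have negative entries, global minimization contains the subset sum problem already for $r=1$ (see [12]). Local minimization, however, remains easy. Vavasis [14], extending [11], finds in $O(n\log^2n)$ steps a local minimizer of any separable quadratic function over a box cut by one equation, and this covers the case $r=1$. It is then natural to ask whether local minimization is easy whenever the variables interact through a bounded number of affine functions.

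The purpose of this paper is to show that it is not, unless every problem in the class PLS of [7] is solvable in polynomial time. Five squares suffice for PLS-hardness (see Section 2). Conversely, for every fixed $r$ local optimality can be tested in polynomial time and the search problem belongs to PLS (see Section 3). Its complexity is therefore determined for all fixed $r\ge5$, both on the box and for the problem of [14] with $r$ equations.

The known hardness results do not address this structure. Finding a local minimizer of a general quadratic program is NP-hard [1]. The task is polynomial with one negative eigenvalue and NP-hard with two, the convex part being unrestricted (see [8]). Finding a Karush-Kuhn-Tucker point of a general quadratic function on a box is CLS-complete [5]. PLS-completeness is known for local maximum cuts [13] and for approximate second order stationary points of general smooth functions under constraints [9].

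Several ingredients of the reduction are borrowed. Two alternating copies of a circuit, with geometrically decreasing weights, come from [10, 13]. Paired slack variables are used in [5], and packing many equations into the digits of a single one is classical. The new difficulty is that the usual devices for releasing and resetting a circuit need separate interactions for every gate, and hence have unbounded rank. Here one square releases a whole copy, and two squares recompute all its gates.

## 2 Hardness of the basic problem

This section deals with the problem

$$P_r:\begin{cases}\min f(x)=\frac12x^TDx+c^Tx+\frac12\sum_{j=1}^r k_j\left(h_j^Tx+h_{0j}\right)^2\\ l\le x\le u\end{cases}$$

where the data are rational and the diagonal matrix $D$ has no sign restriction.

A variable is *interior* at a given point if it lies strictly between its bounds. A feasible point is *pairwise stationary* if it satisfies the Karush-Kuhn-Tucker conditions and $f$ is convex along every direction supported on at most two interior variables. Any point which is a local minimizer with respect to each pair of variables has this property. In particular, every local minimizer has it.

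**Theorem 2.1** *It is PLS-hard to find a point at $\ell_\infty$ distance less than $1/2$ from a pairwise stationary point of $P_5$. This holds even if the box is $[0,1]^n$, all the $k_j$ are positive, and all but four diagonal entries of $D$ are negative.*

We reduce from the generic PLS-complete problem (see [7]). Given Boolean circuits for two maps

$$N:\{0,1\}^q\to\{0,1\}^q,\qquad C:\{0,1\}^q\to\{0,\dots,2^\ell-1\},$$

it asks for a string $a$ such that

$$C(N(a))\ge C(a).\tag{2.1}$$

We may assume that a single circuit of two-input NOR gates computes both maps, and that each output bit is the output of a gate.

### 2.1 Registers and cells

We use two identical *registers* of variables in $[0,1]$, indexed by $R\in\{0,1\}$. The index is omitted when no confusion arises. A register consists of cells $j=1,\dots,m$, and each cell has three associated affine functions $\rho_j,w_j,\beta_j$.

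Each of the first $q+2$ cells has one variable $y$ and a *target* $T$:

- cells 1 and 2 contain the *flags* $p_1$ and $p_2$, with targets 1 and 0 respectively;
- cell $i+2$ contains the $i$-th input of the circuit, and its target is the variable holding the $i$-th output of $N$ in the other register.

For these cells we set

$$\rho_j=y-T,\qquad w_j=\beta_j=0.$$

At a binary point, such a cell is *correct* if $y=T$.

The remaining cells represent the gates, in topological order. A gate cell has three variables $y_0,y_1,y_2$, and $y_0$ is its output. Let $T$ be the sum of the two variables of the same register which feed the gate. We set

$$\rho_j=y_0+y_1+y_2-1,\qquad w_j=5-5y_0-y_1+3y_2-4T,\qquad \beta_j=4y_1+12y_2.$$

At a binary point, the cell is *correct* if $y_T=1$ and its other two variables vanish. In that case $y_0$ is the NOR of the two inputs.

Finally, for every cell let

$$e_j=w_j^2+7\rho_j^2+\beta_j,\qquad s_j=14\rho_j-w_j.$$

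Changing a variable from 0 to 1 is called *switching it on*, and the reverse change is called *switching it off*.

**Lemma 2.1** *At any binary point the following properties hold:*

*i) a correct cell has $\rho_j=w_j=0$, and a gate cell with $w_j=0$ is correct;*

*ii) an incorrect cell has $s_j\neq0$;*

*iii) if $s_j>0$ [$s_j<0$], then switching off [on] a suitable variable of the cell decreases $e_j$ by at least 4.*

*Proof* For a cell with one variable we have $e_j=7\rho_j^2$ and $s_j=14\rho_j$, and the claims are immediate. For a gate cell they can be read from Table 1. □

| $y_0y_1y_2$ | $T=0$ | $T=1$ | $T=2$ |
|---|---|---|---|
| 000 | 5, −19, 32 | 1, −15, 8 | −3, −11, 16 |
| 100 | **0, 0, 0** | −4, 4, 16 | −8, 8, 64 |
| 010 | 4, −4, 20 | **0, 0, 4** | −4, 4, 20 |
| 001 | 8, −8, 76 | 4, −4, 28 | **0, 0, 12** |
| 110 | −1, 15, 12 | −5, 19, 36 | −9, 23, 92 |
| 101 | 3, 11, 28 | −1, 15, 20 | −5, 19, 44 |
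| 011 | 7, 7, 72 | 3, 11, 32 | −1, 15, 24 |
| 111 | 2, 26, 48 | −2, 30, 48 | −6, 34, 80 |

Table 1: The values $w_j,s_j,e_j$ for a gate cell (correct states in bold)

The variables of the cells are called *working variables*. Let $\nu$ be their number in one register. Each register also contains $\nu$ *dummy variables*, which belong to no cell. Its *level* is

$$t=(\text{sum of its }2\nu\text{ variables})-\nu.$$

### 2.2 The objective function

Let $\varepsilon=(2^\ell\nu)^{-c_0}$, where $c_0$ is a sufficiently large absolute integer constant, and put

$$\theta=\varepsilon^{m+1},\qquad \eta=\frac{\theta^6}{7},\qquad \eta'=\frac{\eta}{1-\eta},\qquad \mu=\varepsilon\theta^8.$$

Throughout this section, $O(\cdot)$ hides a factor bounded by a fixed polynomial in $2^\ell\nu$ which does not depend on $c_0$. Only finitely many such estimates are used. Hence $c_0$ can be chosen so that every term $O(\varepsilon)$ below is less than $1/100$ in absolute value. All the parameters have polynomial encoding length.

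For each register let $V=\sum_j\varepsilon^jw_j$. This function involves only the working variables of that register. Denote by $V(\mathbf0)$ and $V(\mathbf1)$ its values when these are all 0 and all 1. Define

$$W=V-V(\mathbf0)(1-p_1)-V(\mathbf1)p_2+\theta t,\qquad G=\sum_j\varepsilon^j\rho_j-2\theta t,$$

$$\gamma=\sum_{i=0}^{\ell-1}2^io_i+2^\ell(1-p_1+p_2),$$

where $o_i$ is the variable holding the $i$-th bit of $C$. The flag terms guarantee that

$$W=0\quad\text{if }t=0\text{ and the working variables are all 0 or all 1.}\tag{2.2}$$

For a variable $y$ of the register, let $W_y$ and $G_y$ be its coefficients in the functions $W$ and $G$ of the same register. Note that

$$G_y=\begin{cases}\varepsilon^j-2\theta\ \ge\ 2\theta&\text{if }y\text{ belongs to cell }j,\\ -2\theta&\text{if }y\text{ is a dummy.}\end{cases}\tag{2.3}$$

With the register we associate the separable function

$$\Phi=\eta\sum_j\varepsilon^{2j}\beta_j+\sum_y\left(1+\eta(W_y^2+7G_y^2)+\mu\right)y(1-y),$$

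where the second sum runs over its $2\nu$ variables.

Five further variables in $[0,1]$ are needed: two slacks $\sigma_R^+,\sigma_R^-$ for each register, and a selector $z$. Write $z_1=z$, $z_0=1-z$, $\sigma_R=\sigma_R^++\sigma_R^-$, and

$$Y_R=W_R+\theta^3G_{1-R},\qquad H_R=t_R+\theta\sigma_R+\theta^2\gamma_R,\qquad S=H_1-H_0.$$

The objective function is

$$\begin{aligned}f=\sum_{R=0}^1\Big[&t_R(t_R-1)+(Y_R-\sigma_R^++\sigma_R^-)^2+z_RH_R+\Phi_R\\&+\eta'\left((\sigma_R^+)^2+(\sigma_R^-)^2\right)-\mu\sigma_R\Big]+\mu z(1-z)+\theta^9S^2.\end{aligned}\tag{2.4}$$

Observe that

$$z_0H_0+z_1H_1+\theta^9S^2=H_0+\theta^9\left(S+\frac{z}{2\theta^9}\right)^2-\frac{z^2}{4\theta^9}.$$

Thus $f$ is a separable quadratic function plus five squares with positive weights, namely two for each register and the one just displayed. The separable part is strictly concave in every variable except the four slacks. So (2.4) has the form required by Theorem 2.1, and it is constructed in polynomial time.

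The idea behind (2.4) is the following. The function $t(t-1)+\sum_y y(1-y)$ vanishes along every edge of the cube joining the levels 0 and 1. A register can therefore be rewritten at almost no cost, unless the selector adds the term $t$ and freezes it. If $R$ is frozen, the leading digits of $Y_R$ check its circuit. The trailing digits, together with a weak multiple of $Y_{1-R}^2$, drive the other register to the successor string. The selector then compares the two costs.

### 2.3 Optimality conditions

From now on we fix a pairwise stationary point of (2.4). Since $\partial^2f/\partial z^2=-2\mu<0$, we have $z\in\{0,1\}$. Let $A$ be the register with $z_A=1$ and $B$ the one with $z_B=0$. The first order condition for $z$ reads

$$H_B-H_A+\mu\ge0.\tag{2.5}$$

Put $\lambda_R=2(Y_R-\sigma_R^++\sigma_R^-)$. Then

$$\frac{\partial f}{\partial\sigma_R^\pm}=\mp\lambda_R+2\eta'\sigma_R^\pm+\kappa_R,$$

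where $\kappa_R=\theta z_R-\mu+O(\theta^{10})$ is the same for both slacks of register $R$. In particular,

$$\kappa_A=\theta+O(\mu)>0,\qquad \kappa_B=-\mu(1+O(\varepsilon))<0.$$

**Lemma 2.2** *No slack equals 1, and the following properties hold:*

*i) $\lambda_B=2\eta Y_B+O(\mu)$ and $0<\sigma_B\le|Y_B|+O(\theta^2)$;*

*ii) if $|Y_A|\le\kappa_A/2$, then $\sigma_A=0$ and $\lambda_A=2Y_A$;*

*iii) if $|Y_A|>\kappa_A/2$, then $\sigma_A=(1-\eta)(|Y_A|-\kappa_A/2)$ and $|\lambda_A|=\theta(1+O(\varepsilon))$.*

*Proof* Suppose that $\sigma_R^+=1$. If $\sigma_R^->0$, both partial derivatives are nonpositive, whereas their sum is at least $2\eta'+2\kappa_R>0$. If $\sigma_R^-=0$, then $Y_R=O(\varepsilon)$ makes the derivative in $\sigma_R^+$ positive. Both cases are impossible, and $\sigma_R^-=1$ is excluded symmetrically. The first order conditions now give

$$2\eta'\sigma_R^\pm=\max\{0,\pm\lambda_R-\kappa_R\},\qquad Y_R=\frac{\lambda_R}2+\sigma_R^+-\sigma_R^-.\tag{2.6}$$

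i) Since $\kappa_B<0$, at least one slack of $B$ is positive. Moreover,

$$2\eta'(\sigma_B^+-\sigma_B^-)=\lambda_B+O(\mu),\qquad 2\eta'\sigma_B=|\lambda_B|+O(\mu).$$

The claims follow from (2.6), because $1+1/\eta'=1/\eta$ and $\mu/\eta=7\varepsilon\theta^2$.

ii), iii) Since $\kappa_A>0$, at most one slack of $A$ is positive. If neither is, then $\lambda_A=2Y_A$ and $|Y_A|\le\kappa_A/2$. Otherwise $|\lambda_A|=\kappa_A+2\eta'\sigma_A$ and $|Y_A|=\kappa_A/2+(1+\eta')\sigma_A>\kappa_A/2$. □

**Lemma 2.3** *All the variables of the two registers are binary. Moreover, $t_A=0$ and $t_B\in\{0,1\}$.*

*Proof* Suppose that a variable $y$ of $B$ is interior, and let $\omega=\partial Y_B/\partial y=W_y+O(\theta^3)$. By Lemma 2.2 one slack of $B$ is interior. Increase $y$ by $\tau$ and change that slack by $\pm\omega\tau$, so that $Y_B-\sigma_B^++\sigma_B^-$ stays constant. Since $\partial Y_A/\partial y=\theta^3G_y$, the coefficient of $\tau^2$ in $f$ is

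$$1+\theta^6G_y^2+\eta'\omega^2-\left(1+\eta(W_y^2+7G_y^2)+\mu\right)+O(\theta^9)=-\mu+O(\theta^9)<0.$$

This contradicts pairwise stationarity, so $B$ is binary.

Now let

$$f_0=\sum_R\Big[t_R(t_R-1)+z_Rt_R+\sum_{y\in R}y(1-y)\Big].$$

The first and second derivatives of $f-f_0$ in the register variables are $O(\varepsilon)$. For a variable $y$ of register $R$,

$$\frac{\partial f_0}{\partial y}=2(t_R-y)+z_R.\tag{2.7}$$

If two variables of $A$ were interior, changing them by $\tau$ and $-\tau$ would give $\tau^2$ the coefficient $-2+O(\varepsilon)<0$. If exactly one were interior, (2.7) would be an odd integer, and the corresponding derivative of $f$ could not vanish. Thus $A$ is binary too.

If $t_R<0$, some variable of $R$ is 0, and for it (2.7) is at most $-1$. This is impossible. If $t_R>0$, some variable is 1, and its first order condition requires $2(t_R-1)+z_R\le0$. Hence $t_R=1$ and $R=B$. □

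A switch of a variable of $B$ is called *admissible* if it is a switching on and $t_B=0$, or a switching off and $t_B=1$. Counting the variables equal to 1 shows that some dummy has an admissible switch in each of the following cases:

- $t_B=1$;
- $t_B=0$ and some working variable of $B$ equals 1.

Let $\Delta$ denote the change of a quantity under an admissible switch. By (2.7), the derivative of $f_0$ in the direction of the switch is zero. The derivative of $y(1-y)$ in that direction is 1. By Lemma 2.2 i),

$$\lambda_B\Delta Y_B=2\eta W_B\Delta W_B+O(\mu).$$

The first order condition for an admissible switch is therefore

$$\lambda_A\theta^3\Delta G_B+\eta\Big[2W_B\Delta W_B+(\Delta W_B)^2+7(\Delta G_B)^2+\sum_j\varepsilon^{2j}\Delta\beta_j\Big]+O(\mu)\ge0,\tag{2.8}$$

where the sum runs over the cells of $B$.

### 2.4 Correctness of the reduction

We first show that the frozen register passes its check.

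**Lemma 2.4** *We have $W_A=0$.*

*Proof* Since $t_A=0$ and $1/\varepsilon$ is an integer, $W_A$ is an integer multiple of $\varepsilon^m=\theta/\varepsilon$. Suppose that it is not zero. Then $|Y_A|\ge\theta/(2\varepsilon)$, and Lemma 2.2 iii) gives

$$|\lambda_A|=\theta(1+O(\varepsilon)),\qquad H_A\ge\theta\sigma_A\ge\frac{\theta^2}{4\varepsilon}.\tag{2.9}$$

By (2.3), the first term of (2.8) has absolute value at least $\theta^5$, while the others are $O(\theta^6)$. Hence $\lambda_A\Delta G_B>0$ for every admissible switch. There are two cases.

- Let $\lambda_A>0$, and suppose that a working variable of $B$ equals 1. If $t_B=1$, switching it off decreases $G_B$. If $t_B=0$, switching on a dummy decreases $G_B$. Both are excluded, so all the working variables are 0. As there are only $\nu$ dummies, $t_B=0$.
- Let $\lambda_A<0$. If $t_B=1$, switching off a dummy increases $G_B$, which is excluded. Thus $t_B=0$. Switching on a working variable would also increase $G_B$, so all the working variables are 1.

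In both cases $W_B=0$ by (2.2). Then $Y_B=O(\theta^3)$, and Lemma 2.2 i) gives $H_B=O(\theta^2)$. Together with (2.9), this contradicts (2.5). □

**Lemma 2.5** *Every cell of $B$ is correct, and $t_B=0$.*

*Proof* By Lemma 2.4 we have $Y_A=\theta^3G_B$. Lemma 2.2 ii) then gives

$$\sigma_A=0,\qquad \lambda_A=2\theta^3G_B.\tag{2.10}$$

We omit the index $B$ and put

$$\Gamma=W^2+7G^2+\sum_j\varepsilon^{2j}\beta_j.$$

Since $\theta^6=7\eta$, condition (2.8) becomes $\eta\Delta\Gamma+O(\mu)\ge0$. As $\mu/\eta=7\varepsilon\theta^2$, every admissible switch satisfies

$$\Delta\Gamma>-\theta^2.\tag{2.11}$$

Suppose that some cell is incorrect, and let $j$ be the first one. Then

$$W=\varepsilon^j(w_j+O(\varepsilon)),\qquad G=\varepsilon^j(\rho_j+O(\varepsilon)).$$

Indeed, the earlier cells contribute zero, while the later cells and the terms in $t$ contribute $O(\varepsilon^{j+1})$. The flag terms of $W$ vanish if $j>2$, and they are $O(\varepsilon^{q+3})$ in any case. The same estimates hold after a variable of cell $j$ is switched, since this affects neither the earlier cells nor the value $T$ of cell $j$. Such a switch therefore gives

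$$\Delta\Gamma=\varepsilon^{2j}(\Delta e_j+O(\varepsilon)).\tag{2.12}$$

For the switch of a dummy we have $\Delta t=\pm1$, $\Delta W=\theta\Delta t$ and $\Delta G=-2\theta\Delta t$. Hence

$$\Delta\Gamma=2\theta(W-14G)\Delta t+29\theta^2=-2\theta\varepsilon^j(s_j\Delta t+O(\varepsilon)).\tag{2.13}$$

By Lemma 2.1, $s_j$ is a nonzero integer, so one of the following cases occurs.

- Either $s_j>0$ and $t=1$, or $s_j<0$ and $t=0$. The switch provided by Lemma 2.1 iii) is admissible, and (2.12) gives $\Delta\Gamma\le-3\varepsilon^{2j}$.
- $s_j>0$ and $t=0$. By Lemma 2.1 iii) some working variable equals 1, so a dummy can be switched on. Then (2.13) gives $\Delta\Gamma\le-\theta\varepsilon^j$.
- $s_j<0$ and $t=1$. A dummy can be switched off, and again $\Delta\Gamma\le-\theta\varepsilon^j$.

Each case contradicts (2.11), so all the cells are correct. It follows that $W=\theta t$ and $G=-2\theta t$. If $t=1$, switching off a dummy gives $\Delta\Gamma=-29\theta^2$, which also contradicts (2.11). □

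*Proof of Theorem 2.1* Let $a$ be the string held by the input cells of $A$. By Lemma 2.5 we have $t_B=W_B=0$, so that $\sigma_B=O(\theta^2)$. Using also (2.10), we get

$$H_A=\theta^2\gamma_A,\qquad H_B=\theta^2\gamma_B+O(\theta^3).$$

Since $\gamma_A$ and $\gamma_B$ are integers, (2.5) implies $\gamma_A\le\gamma_B$.

The flags of $B$ are correct, so $\gamma_A\le\gamma_B<2^\ell$, and the flags of $A$ are correct as well. Lemma 2.4 now says that $\sum_j\varepsilon^jw_j=0$ in register $A$. The $w_j$ are integers of absolute value at most 9, so all of them vanish. By Lemma 2.1 i), every gate of $A$ is correct.

Consequently $\gamma_A=C(a)$, and the output variables of $A$ hold $N(a)$. Since all the cells of $B$ are correct, its input is $N(a)$ and $\gamma_B=C(N(a))$. Thus $a$ satisfies (2.1).

Finally, $z$ and all the register variables are binary. They can be recovered, and $a$ with them, by rounding any point at distance less than $1/2$. □

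## 3 A more general problem

We now prove the matching upper bound. It is convenient to do so for the separable quadratic knapsack problem

$$K_r:\begin{cases}\min f(x)=\sum_{i=1}^n\left(\frac12d_ix_i^2+c_ix_i\right)\\ Mx=b,\quad l\le x\le u\end{cases}$$

where $M$ has $r$ rows, the data are rational and the feasible region is nonempty. We write $D=\operatorname{diag}(d_1,\dots,d_n)$ and denote the columns of $M$ by $M_i$. The problem solved in [14] is $K_1$.

Problem $P_r$ takes this form once we introduce the variables $\xi_j=h_j^Tx+h_{0j}$, with redundant bounds. The two feasible regions are affinely isomorphic, so their local minimizers correspond. Hardness therefore passes from $P_r$ to $K_r$, and upper bounds pass in the opposite direction.

### 3.1 Testing local optimality

The first lemma is a standard enumeration in the space of multipliers, in the spirit of [2, 6].

**Lemma 3.1** *Let $r$ and $p$ be fixed. If at most $p$ of the $d_i$ are negative, a global minimizer of $K_r$ can be found in polynomial time.*

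*Proof* For $\lambda\in\mathbb R^r$ put $g_i(x_i,\lambda)=d_ix_i+c_i-M_i^T\lambda$. A *pattern* assigns to each index $i$ one of the equations $x_i=l_i$, $x_i=u_i$ or $g_i=0$. Together with the constraints of $K_r$, it defines a polyhedron in the variables $(x,\lambda)$.

The objective is constant on this polyhedron. Indeed, for two of its points we have

$$\nabla f(x)^T(x'-x)=\nabla f(x')^T(x'-x)=0,$$

and $f$ is quadratic.

Let $\lambda$ be a multiplier of a global minimizer $x$, and let $d_i\ge0$. Then $x_i=l_i$ if $g_i(l_i,\lambda)>0$, $x_i=u_i$ if $g_i(u_i,\lambda)<0$, and $g_i(x_i,\lambda)=0$ otherwise. At most $2n$ affine functions of $\lambda$ are involved. They have $O(n^r)$ sign vectors, which can be listed in polynomial time [4].

Combining these with the at most $3^p$ choices for the remaining indices gives polynomially many patterns, one of which is satisfied by $x$. It suffices to find a point in each nonempty polyhedron by linear programming and to keep the best one. □

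The next theorem places no restriction on the number of negative $d_i$.

**Theorem 3.1** *Let $r$ be fixed. Given a rational feasible point $x$ of $K_r$, one can in polynomial time either establish that $x$ is a local minimizer or find a feasible point of smaller value.*

*Proof* By linear programming we find either a feasible direction with negative derivative or a Karush-Kuhn-Tucker multiplier $\lambda$. In the first case a line search gives a better point.

In the second case let $\mathcal C$ be the cone of feasible directions $v$ with $\nabla f(x)^Tv=0$. It is described by $Mv=0$, by the sign conditions of the active bounds, and by $v_i=0$ whenever $g_i(x_i,\lambda)\ne0$. By [3], a Karush-Kuhn-Tucker point of a quadratic program is a local minimizer if and only if the Hessian form is nonnegative on this cone. We must therefore decide whether some $v\in\mathcal C$ has $v^TDv<0$.

Let $J=\{i:d_i<0\}$. We claim that if such a $v$ exists, then there is one with at most $r+1$ nonzero components in $J$. Consider the polyhedron $\Pi\subseteq\mathcal C$ of the vectors $v'$ such that:

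- $Mv'=0$, and $v'_i=v_i$ for $i\notin J$;
- for $i\in J$, the component $v_i'$ is zero or has the same sign as $v_i$.

Up to changes of sign, $\Pi$ is a nonempty polyhedron in standard form with $r$ equations in the variables of $J$.

If $\Pi$ is bounded, the function $v'^TDv'$, which is concave on $\Pi$, attains its negative minimum at a vertex. A vertex has at most $r$ nonzero components in $J$. If $\Pi$ is unbounded, an extreme ray of its recession cone gives a nonzero vector of $\mathcal C$ supported on at most $r+1$ indices, all in $J$. The form is negative at this vector. This proves the claim.

For each $J'\subseteq J$ with $|J'|\le r+1$, set the components in $J\setminus J'$ to zero and minimize $v^TDv$ over the remaining vectors of $\mathcal C\cap[-1,1]^n$. By Lemma 3.1 this takes polynomial time. If no minimum is negative, $x$ is a local minimizer. Otherwise a feasible step along the vector found decreases $f$. □

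### 3.2 Completeness

**Theorem 3.2** *For every fixed $r$, finding a local minimizer of $P_r$ or of $K_r$ belongs to PLS. For every fixed $r\ge5$, both problems are PLS-complete.*

*Proof* Hardness follows from Theorem 2.1, adding null squares when $r>5$. It remains to prove membership for $K_r$.

For a feasible $x$, let $L(x)$ be the affine space defined by the equality constraints and by the bounds active at $x$. Call $x$ *basic* if it is the unique minimizer of $f$ on $L(x)$. Basic points can be recognized in polynomial time. They have polynomial encoding length, since each is determined by a linear system formed from the data.

Any rational feasible $x$ can be turned into a basic point without increasing $f$, by repeating the following step.

- If $D$ is not positive definite on the directions of $L(x)$, symmetric Gaussian elimination gives such a direction $v\ne0$ with $v^TDv\le0$. Choose its sign so that $\nabla f(x)^Tv\le0$, and follow it until a new bound becomes active.
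- Otherwise, move towards the minimizer of $f$ on $L(x)$ until it is reached or a new bound becomes active.

There are at most $n+1$ steps. A step which stops at a new bound acts on the homogeneous coordinates of $x$ as a linear map whose coefficients have length polynomial in the data. Encoding lengths thus grow additively, and the procedure takes polynomial time.

Take the basic points as the solutions of a local search problem. An initial one is obtained from any vertex of the feasible region. Given a basic point, Theorem 3.1 and the procedure above either establish local optimality or produce a better basic point.

Finally, the values of basic points have denominators at most $2^\Lambda$, for a computable $\Lambda$ polynomial in the input length. The integer cost $\lfloor2^{2\Lambda}f\rfloor$ therefore decreases strictly at each improvement. This defines a PLS problem all of whose local optima are local minimizers of $K_r$. □

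**Remark 3.1** Problems in PLS are not NP-hard unless NP = co-NP [7]. Hence, unless that collapse occurs, the NP-hardness results of [1, 8] do not extend to $P_r$ or $K_r$ for any fixed $r$.

**Remark 3.2** Both the negative entries of $D$ and the positive weights $k_j$ are needed in Theorem 2.1. Let $r$ be fixed.

If $D$ is positive semidefinite, Lemma 3.1 with $p=r$ solves $P_r$ globally in polynomial time.

The same conclusion holds if $D$ is arbitrary and all $k_j\le0$. To see this, replace each strictly concave term $\frac12d_ix_i^2$ by its secant on $[l_i,u_i]$. The new objective does not exceed $f$ and is covered by the previous case. It is concave in each replaced variable, so these variables can be moved to their bounds without losing optimality. There the two objectives agree.

**Remark 3.3** Local minimization of $P_r$ and $K_r$ is polynomial for $r=1$ by [14], and PLS-complete for every fixed $r\ge5$ by Theorem 3.2. For $r=2,3,4$ we have proved only membership in PLS.
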